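# HOW RARELY THE THREE-PARAMETER LOGNORMAL LIKELIHOOD HAS NO RELATIVE MAXIMUM

Claude

*Autonomous unpublished manuscript*

Matching lower and upper bounds are proved for the probability that the three-parameter lognormal likelihood, extended to negative shapes, has no relative maximum. Suppose that $n$ observations are drawn independently from a bounded density that has at most lognormal tails and is bounded away from zero on some interval. Then this probability is $n^{-n/2}e^{O(n)}$. The probability that there is no relative maximum with shape in $[-\Lambda,\Lambda]$ is $\Lambda^{-n}e^{O(n)}$ for $1\le\Lambda\le\sqrt n$. Hence, for large $n$, a search over a fixed range that finds nothing has almost always missed an existing maximum. A range of order $\sqrt n$ is necessary and sufficient to prevent this. For a lognormal population with shape $\lambda$, the non-existence probability is $\exp\{-nI(\lambda^2/n)+o(n)\}$ as $n$ and $|\lambda|$ both tend to infinity, with an explicit function $I$.

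## 1 INTRODUCTION

The three-parameter lognormal distribution is a standard model for skewed data with an unknown threshold. In the parameterization of Munro and Wixley (1970), it is the law of $\mu+\sigma(e^{\lambda Z}-1)/\lambda$, where $Z$ is standard normal and $\sigma>0$. Its density is

$$
\frac{1}{\sqrt{2\pi}\{\sigma+\lambda(x-\mu)\}}\exp\left[-\frac{\{\ln(1+\lambda(x-\mu)/\sigma)\}^2}{2\lambda^2}\right],\qquad \sigma+\lambda(x-\mu)>0. \tag{1.1}
$$

The shape $\lambda\ne0$ may have either sign, and the normal distribution is the limit as $\lambda\to0$ (Cheng and Iles, 1990).

The likelihood is unbounded as the threshold approaches the nearest observation (Hill, 1963). One therefore estimates the parameters by a relative maximum (Harter and Moore, 1966), known as the primary relative maximum (PRM). Since only existence concerns us, we call every relative maximum of the likelihood of (1.1) a PRM.

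Komori and Hirose (2004) showed that the other two parameters have a unique maximizer for each $\lambda$. They computed the resulting profile by bisection over $-6\le\lambda\le6$ and used it to decide whether a PRM exists. Their Monte Carlo estimates of the existence rate rise quickly with the sample size. At $\lambda=1.25$, for example, they are $0.71$, $0.96$ and $1.0$ for $n=10$, $15$ and $20$. Vera and Díaz-García (2008) and Komori (2015) made further numerical comparisons of search methods. We know of no published determination of how fast the rate approaches one, or of how wide the search range must be.

In this article both questions are settled up to a factor $e^{O(n)}$ in the probability, for bounded densities with at most lognormal tails that are bounded away from zero on some interval. A PRM is absent with probability $n^{-n/2}e^{O(n)}$, whereas a search over a fixed range finds nothing with probability at least $e^{-O(n)}$. The ratio of these two probabilities limits what such a search can establish. For lognormal populations with $|\lambda|\to\infty$, we also find the non-existence probability up to a factor $e^{o(n)}$.

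Section 2 relates existence to the variances of the logarithmic gaps above the smallest observation. Section 3 states the probability bounds, and Section 4 proves them. Sections 5 and 6 contain a discussion and a summary. Some elementary inequalities are collected in the Appendix.

## 2 A CRITERION FOR EXISTENCE

Let the data be $x_1<\cdots<x_n$, with $n\ge3$. Put $d_i=x_i-x_1$, and write $\langle\cdot\rangle$ for the average over $i=1,\dots,n$. For $\lambda>0$ the threshold is $x_1-\delta$ with $\delta>0$. Define

$$
y_i=\ln(d_i+\delta),\quad V=\langle y^2\rangle-\langle y\rangle^2,\quad G=\langle e^{-y}\rangle,\quad D=\langle y\rangle-\langle ye^{-y}\rangle/G .
$$

We have $D>0$, because $y_i$ and $e^{-y_i}$ are oppositely ordered.

For fixed $\delta$, the likelihood has a unique stationary point in the other parameters. This point is the maximizer, it is continuous in $\delta$, and its shape is $\lambda=\sqrt V$. Up to a constant, the maximized log-likelihood is $n\ell(\delta)$, where $\ell=-\frac12\ln V-\langle y\rangle$. Differentiation in $\delta$ gives

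$$
\langle y\rangle'=G,\qquad V'=-2GD,\qquad \ell'=G(D-V)/V. \tag{2.1}
$$

Thus $V$ decreases strictly from $\infty$ to $0$, and $D=V$ is the likelihood equation of Cohen (1951). The PRMs with $\lambda>0$ correspond to the relative maxima of $\ell$. Those with $\lambda<0$ are obtained in the same way from the reflected data $-x_i$.

Put $\eta_i=\ln d_i$, and let $m_k$ be the mean of $\eta_{k+1},\dots,\eta_n$. Define

$$
S_k^2=\frac1n\sum_{i>k}(\eta_i-m_k)^2,\qquad b_k=\frac12\sqrt{\frac nk},\qquad k_0=\lceil0.99n\rceil,
$$

with $S_n=0$. The next theorem shows that existence is governed by a comparison of $S_k$ with $b_k$.

**Theorem 1.** *The following statements hold.*

1) *Let $1\le j\le n$. If the third central moment of the data is positive and there is no PRM with $0<\lambda\le\sqrt{n/j}$, then*
$$S_k^2\ge b_k^2-5b_k\qquad(j\le k\le n). \tag{2.2}$$

2) *Let $n\ge200$ and $1\le j\le k_0$. Suppose that*
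$$d_{n-1}\le d_n/2,\qquad S_k\ge b_k+8\quad(j\le k\le k_0). \tag{2.3}$$
*Then every PRM has $\lambda>b_j$. If $j=1$, there is no PRM.*

3) *Every PRM has $|\lambda|\le\sqrt n$.*

*Proof.* Put $u_i=y_i-\ln\delta\ge0$ and $u_i^0=\max(\eta_i-\ln\delta,0)$, so that $u_1=u_1^0=0$. Let $a$ and $V_0$ be the mean and variance of the $u_i^0$. Since $0\le u_i-u_i^0\le\ln2$,

$$
a\le\langle u\rangle\le a+0.7,\qquad |\sqrt V-\sqrt{V_0}|\le0.35. \tag{2.4}
$$

Also $D=\langle u\rangle-\langle ue^{-u}\rangle/\langle e^{-u}\rangle\le\langle u\rangle$, and $\langle u\rangle^2\le nV$ because $u_1=0$. At a stationary point these give $V\le\sqrt{nV}$, which proves 3).

*Proof of 1).* Put $\Lambda=\sqrt{n/j}$, and define $\delta_*$ by $V(\delta_*)=\Lambda^2$. As $\delta\to\infty$, Taylor expansion gives

$$V-D=\langle(x-\langle x\rangle)^3\rangle/(2\delta^3)+O(\delta^{-4}).$$

So $\ell'<0$ for large $\delta$. If $\ell'$ were positive at some $\delta>\delta_*$, there would be a PRM with $0<\lambda<\Lambda$. Hence $D\le V$ on $(\delta_*,\infty)$.

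Consider $M=e^{\langle y\rangle-V}$. Jensen's inequality with weights $e^{-y_i}/(nG)$ gives $\langle y\rangle-D\le-\ln G$. Therefore $MG\le e^{D-V}\le1$ on $(\delta_*,\infty)$, and by (2.1),

$$M'=MG(1+2D)\le1+2V$$

on this interval. Replacing $\delta$ by $\delta e^{-t}$ changes each $y_i$ by an amount in $[-t,0]$, so it increases $\sqrt V$ by at most $t/2$. For $\delta>\delta_*$ we obtain

$$
M(\delta)-M(\delta_*)\le\delta\int_0^\infty\{1+2(\sqrt{V(\delta)}+t/2)^2\}e^{-t}dt\le3\delta\{1+V(\delta)\}.
$$

If $V(\delta)\le\Lambda^2-1$, then $M(\delta_*)\le M(\delta)/e$, and so $e^{\langle u\rangle-V}=M/\delta\le5(1+V)$. Since $\ln(1+V)\le2\sqrt V$, it follows that

$$
\sqrt{\langle u\rangle}\le\sqrt V+1.3\qquad\text{whenever }V\le\Lambda^2-1. \tag{2.5}
$$

Suppose that (2.2) fails for some $k\ge j$. Then $b=b_k$ satisfies $5<b\le\Lambda/2$ and $S_k<b$. Choose $\ln\delta=m_k-2b^2$, so that

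$$u_i^0-2b^2=\max(\eta_i-m_k,-2b^2).$$

The absolute value of this is at most $|\eta_i-m_k|$ for $i>k$, and at most $2b^2$ for $i\le k$. As $k/n=1/(4b^2)$, we have

$$
V_0\le S_k^2+b^2,\qquad a\ge(1-k/n)\,2b^2=2b^2-\tfrac12\ge(\sqrt2\,b-0.1)^2 .
$$

In particular, $V\le(\sqrt2\,b+0.35)^2\le\Lambda^2-1$. Now (2.4) and (2.5) give $\sqrt{S_k^2+b^2}\ge\sqrt2\,b-1.75$. Squaring yields $S_k^2\ge b^2-5b$, a contradiction.

*Proof of 2) for positive shapes.* Let $\delta>0$ lie in $[d_j,d_{k_0}]$. Let $k$ be the number of $d_i\le\delta$, and put $b=b_k$. Decomposing the variance between $i\le k$ and $i>k$ gives

$$
V_0=S_k^2+\frac{k}{n-k}a^2\ge(b+8)^2+\frac{a^2}{4b^2}. \tag{2.6}
$$

If $\sqrt a\le4b$, the right side is at least $a+16b+64$. Otherwise it is at least $4a+64$. In both cases $V_0\ge(\sqrt a+2)^2$, and (2.4) gives $V>\langle u\rangle\ge D$.

At $\delta_0=d_{k_0}$, the equality in (2.6) gives $V_0\ge64+99a^2\ge(5.6+7a)^2$. Hence $\sqrt V\ge7\langle u\rangle$, that is,

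$$
\langle u^2\rangle\ge50\langle u\rangle^2. \tag{2.7}
$$

For $\delta\ge\delta_0$, the value $u_i(\delta)$ is a convex increasing function of $u_i(\delta_0)$ that vanishes at zero. The same is true of $d_i$. By (A.1), inequality (2.7) therefore holds for all $\delta\ge\delta_0$, and also with $d$ in place of $u$.

Put $\phi=u-1+e^{-u}$. We have $1/\langle e^{-u}\rangle\ge2-\langle e^{-u}\rangle=1+\langle u\rangle-\langle\phi\rangle$ and $u(1-e^{-u})\le2\phi$. Therefore

$$
V-D\ge\langle u\phi\rangle-\langle u\rangle\langle u(1-e^{-u})\rangle-\langle ue^{-u}\rangle\langle\phi\rangle\ge\langle u\phi\rangle-3\langle u\rangle\langle\phi\rangle .
$$

By (A.1) and (2.7), this is positive for $\delta\ge\delta_0$.

Thus $\ell'<0$ for every positive $\delta\ge d_j$. If $j=1$, this covers all $\delta>0$. If $j>1$ and $\delta<d_j$, then $\sqrt{V(\delta)}>\sqrt{V(d_j)}\ge S_j-0.35>b_j$.

*Proof of 2) for negative shapes.* Let $V$, $D$ and $\ell$ now refer to the reflected data. Use $\theta=\ln(1+d_n/\delta)$ as the variable, and put

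$$
s_i=-\ln\{1-(1-e^{-\theta})d_i/d_n\},\qquad w_i=e^{s_i}\Big/\sum_le^{s_l}.
$$

Then $s_n=\theta$, the variance of the $s_i$ is $V$, and $D=\sum w_is_i-\langle s\rangle$. For $i<n$, the first condition in (2.3) gives

$$s_i\le\min(\ln2,\,2d_i/d_n),\qquad 0\le ds_i/d\theta\le e^{-\theta}.$$

From $50\langle d\rangle^2\le\langle d^2\rangle\le d_n\langle d\rangle$ we get $\langle s\rangle\le\theta/n+0.04$. Moreover, $\langle s^2\rangle\ge50\langle s\rangle^2$ by (A.1).

Suppose first that $\theta\le3n/4$, so that $\langle s\rangle\le0.79$. Put $\psi=e^s-1-s$. Since $V\le\langle s^2\rangle\le2\langle\psi\rangle$,

$$
\langle e^s\rangle(D-V)=\langle s\psi\rangle-\langle s\rangle\langle\psi\rangle-V\langle s\rangle-V\langle\psi\rangle\ge\langle s\psi\rangle-(3\langle s\rangle+V)\langle\psi\rangle .
$$

This is positive by (A.1), because $3\langle s\rangle+V\le(0.06+0.79)\langle s^2\rangle/\langle s\rangle$.

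Suppose next that $\theta\ge3n/4\ge150$. Then

$$
\frac{dV}{d\theta}\ge\frac2n(\theta-\langle s\rangle)-2\theta e^{-\theta}>1.4 .
$$

Also $1-w_n\le2ne^{-\theta}$, so $\sum w_ls_l\ge\theta-0.1$. It follows that

$$
\frac{dD}{d\theta}\le\sum_iw_i\frac{ds_i}{d\theta}\Big(1+s_i-\sum_lw_ls_l\Big)\le1.1,
$$

since the terms with $i<n$ are nonpositive.

Thus $V-D$ is negative for $\theta\le3n/4$ and strictly increasing in $\theta$ afterwards. As $\delta$ increases, $\ell'$ has at most one zero, and it passes there from negative to positive. So $\ell$ has no relative maximum. $\square$

## 3 NON-EXISTENCE RATES

Let the observations be independent with density $f$. Denote by $q_n(\Lambda)$ the probability that there is no PRM with $|\lambda|\le\Lambda$. Then $p_n=q_n(\infty)$ is the probability that there is no PRM at all. We assume that, for some positive constants $c_1,c_2,c_3$,

$$
f(x)\le c_1\exp\{-c_2\ln^2(1+|x|)\}\ \text{ for all }x,\qquad f\ge c_3\ \text{ on an interval of length }c_3. \tag{3.1}
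$$

Every normal density and every density (1.1) satisfies this condition.

**Theorem 2.** *Under (3.1), there are positive constants $c,C,c_0,n_0$, depending only on $c_1,c_2,c_3$, such that the following statements hold for $n\ge n_0$.*

1) *For $1\le\Lambda\le\infty$,*
$$
\left(\frac{c}{\min(\Lambda,\sqrt n)}\right)^n\le q_n(\Lambda)\le\left(\frac{C}{\min(\Lambda,\sqrt n)}\right)^n .
$$
*In particular, $p_n=n^{-n/2}e^{O(n)}$.*

2) *Let $1\le\Lambda\le c_0\sqrt n$. Given that there is no PRM with $|\lambda|\le\Lambda$, a PRM exists with conditional probability at least $1-2^{-n}$.*

Statement 2) follows from 1), since $p_n/q_n(\Lambda)\le\{C\Lambda/(c\sqrt n)\}^n$.

For lognormal populations we can identify the exponential factor. For $r,\rho,v>0$ and $t\ge0$, put

$$
J(r)=\frac{r-1-\ln r}{2},\qquad H_\rho(t)=\begin{cases}t^2/(2\rho),&t\le\rho,\\ t-\rho/2,&t\ge\rho,\end{cases}\qquad K(v)=\left\lceil\frac1{4v}\right\rceil .
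$$

Define the nonincreasing sequence

$$
t_k(v)=\left[\frac1{4k}-\max\left\{\frac1{4(k+1)},v\right\}\right]^{1/2}\quad(1\le k<K(v)),
$$

and set $t_k(v)=0$ for $k\ge K(v)$. Then $\sum_{l\ge k}t_l^2=1/(4k)-v$ for $k<K(v)$, and $t_k\le1/(2k)$. Finally, define

$$
\Psi(\rho,v)=J(v/\rho)+\sum_kH_\rho(t_k(v))+\frac\rho2\left(1-\frac1{K(v)}\right),\qquad I(\rho)=\min_{v\ge\rho}\Psi(\rho,v). \tag{3.2}
$$

The minimum is attained, because $\Psi$ is lower semicontinuous in $v$ and tends to infinity with $v$.

**Theorem 3.** *Let $p_n(\lambda)$ be the value of $p_n$ for the population (1.1). The following statements hold.*

1) *$n^{-1}\ln p_n(\lambda)+I(\lambda^2/n)\to0$ as $\min(n,|\lambda|)\to\infty$.*

2) *$I(\rho)=0$ for $\rho\ge1/4$. For $0<\rho<1/4$, the value $I(\rho)$ is positive and*
$$
I(\rho)=\tfrac12\ln(1/\rho)-\ln\kappa+O(\rho),\qquad \kappa=(2+\sqrt3)\,e^{-(\sqrt3-1+\gamma_0)/2}\approx2.56,
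$$
*where $\gamma_0=\sum_{k\ge1}[\{k(k+1)\}^{-1/2}-\ln(1+1/k)]\approx0.019$.*

3) *There are positive absolute constants $c,C,n_0$ such that, for all $n\ge n_0$ and all $\lambda\neq0$,*
$$
c\min\left(1,\frac{1+|\lambda|}{\sqrt n}\right)\le p_n(\lambda)^{1/n}\le C\min\left(1,\frac{1+|\lambda|}{\sqrt n}\right).
$$

Below, $c$ and $C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $c_1,c_2,c_3$ in the proof of Theorem 2.

**Lemma 1.** *Statement 2) of Theorem 3 holds. In addition,*
$$
\Psi(\rho,v)\ge I(\rho)+v/(4\rho)-C\qquad(0<\rho<1/4,\ v\ge\rho). \tag{3.3}
$$
*There is an absolute constant $r_0\ge2$ such that, for every $\rho>0$, each minimizer in (3.2) satisfies $v\le r_0\rho$ and $t_k(v)\ge\rho$ for $k<K(v)$.*

*Proof.* We have $\Psi\ge0$, with equality exactly when $v=\rho$ and $K(v)=1$. This identifies the zeros of $I$ and settles the case $\rho\ge1/4$.

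Let $\rho<1/4$, and write $K=K(v)$ and $r=v/\rho$. For $\rho\le v\le1/4$ we have

$$t_k=\tfrac12\{k(k+1)\}^{-1/2}>2v\quad(k\le K-2),$$

and $t_{K-1}\le4v$ if $K\ge2$. Summation gives

$$
\Psi=\tfrac12\ln\frac1{4\rho}+\frac{\gamma_0}2+\chi(r)+O(v),\qquad \chi(r)=\frac{r-1}2-\ln r-\frac1{8r}. \tag{3.4}
$$

Taking $v=\rho$ shows that $I(\rho)\le\frac12\ln(1/\rho)+C$. So (3.4) implies (3.3) for $v\le1/4$. For $v>1/4$, inequality (3.3) follows from $\Psi=J(r)$ and $1/\rho<4r$. In turn, (3.3) bounds $r$ at a minimizer.

On $[1,\infty)$, the function $\chi$ is least at $r_*=1+\sqrt3/2$, where $\chi(r_*)=(\sqrt3-1)/2-\ln r_*$. This proves the expansion of $I$ for $\rho\le1/(4r_0)$. On the remaining range of $\rho$ it holds because $I$ is bounded there.

Finally, suppose that $K\ge2$ and $t_{K-1}<\rho$. Replace $v$ by $v+t_{K-1}^2$, which equals $1/\{4(K-1)\}$. Since $J'\le1/2$, the first term of (3.2) increases by at most $H_\rho(t_{K-1})$. That term disappears from the sum, and the last term of (3.2) decreases strictly. So $v$ was not a minimizer. $\square$

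## 4 PROOFS OF THE RATES

Ties and a vanishing third central moment have probability zero, so we disregard them. An affine change of the data does not affect the absolute shapes of the PRMs. In Theorem 3 we may therefore take the population to be $e^{\lambda Z}$ with $\lambda>0$. We denote its density by $f_\lambda$.

### 4.1 Upper Bounds

We attach a cost to each sample and show that (2.2) forces the cost to be large. The bounds then follow from Markov's inequality.

Let $20\le\lambda<\sqrt n/2$ and $\rho=\lambda^2/n$. For $T\ge0$, define

$$
g(T^2)=\begin{cases}\left(\dfrac1{2\lambda^2}-\dfrac1{4\lambda^3}\right)T^2,&T\le\lambda^2,\\[2mm] T-\lambda^2/2-\sqrt T+3\lambda/4,&T\ge\lambda^2.\end{cases}
$$

The function $g$ is continuously differentiable, increasing and concave, and $g(0)=0$. Moreover,

$$
g(T^2)\le T,\qquad g(n^2t^2)\ge nH_\rho(t)-\sqrt{nt}. \tag{4.1}
$$

Choose any scale $\zeta>0$, which may depend on the data. For $i\ge2$ put $T_i=-\ln(d_i/\zeta)$; this is a decreasing sequence. Let $K-1$ be the number of $T_i>\lambda^2$, and let $Q=\sum_{i>K}T_i^2$. The cost is

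$$
\Gamma=nJ\left(\max\left\{\frac{Q}{n\lambda^2},1\right\}\right)+\sum_{i=2}^Kg(T_i^2)+\frac{\lambda^2}2\left(1-\frac1K\right).
$$

**Lemma 2.** *If (2.2) holds, then $\Gamma/n\ge I(\rho)-C\lambda^{-1/2}-\Delta_j$, where $\Delta_1=0$ and $\Delta_j=1+\frac12\ln j$ for $j\ge2$.*

*Proof.* Put

$$v_0=\max(Q/n^2,\rho),\qquad \varepsilon=10/\lambda,\qquad v=(1+\varepsilon)v_0,\qquad L=K(v).$$

Let $U_k=T_{k+1}^2$ for $1\le k<K$, and $U_k=0$ otherwise. Let $e'_k=n^2/\{4k(k+1)\}$ for $k<j$, and $e_k'=0$ otherwise. We claim that

$$
\sum_{l\ge k}(U_l+e'_l)\ge n^2\left(\frac1{4k}-v_0\right)-\frac52n^{3/2}k^{-1/2}\qquad(1\le k\le n). \tag{4.2}
$$

For $k\ge j$, this follows from (2.2) and $nS_k^2\le\sum_{i>k}T_i^2$. For $k<j$, it follows from the case $k=j$, since the $e'_l$ telescope.

Suppose that $L\ge2$. Then $L-1\ge1/(16v_0)$. Using $nv_0\ge\lambda^2$, we get

$$
\tfrac52n^{3/2}(L-1)^{-1/2}\le10n^{3/2}\sqrt{v_0}\le n^2\varepsilon v_0 .
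$$

Put $e_k=\frac52n^{3/2}\{k^{-1/2}-(k+1)^{-1/2}\}$ for $k\le L-2$, and $e_k=0$ otherwise. Then (4.2) gives

$$
\sum_{l\ge k}(U_l+e_l+e'_l)\ge n^2\left(\frac1{4k}-v\right)=\sum_{l\ge k}n^2t_l(v)^2\qquad(k<L). \tag{4.3}
$$

If $j=1$, the case $k=L-1$ shows that $U_{L-1}>0$, so $K\ge L$.

The sequence $U_l+e_l+e'_l$ is nonincreasing. By (A.2), the subadditivity of $g$ and (4.1),

$$
\sum_kg(U_k)\ge n\sum_kH_\rho(t_k)-\sum_{k<L}\left(\sqrt{nt_k}+\sqrt{e_k}\right)-\sum_{k<j}\frac n{2k}.
$$

Each summand in the middle sum is at most $C(n/k)^{3/4}$, and $L-1<n/(4\lambda^2)$. So that sum is at most $Cn\lambda^{-1/2}$. When $L=1$, the displayed inequality and $K\ge L$ hold trivially.

We also have $J(v_0/\rho)\ge J(v/\rho)-\varepsilon v/(2\rho)$. For $j\ge2$ we omit the last term of $\Psi$, at a loss of at most $1/8$. Altogether,

$$
\Gamma/n\ge\Psi(\rho,v)-\varepsilon v/(2\rho)-C\lambda^{-1/2}-\Delta_j .
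$$

By (3.3) and $\varepsilon\le1/2$, the first two terms together are at least $I(\rho)-C\varepsilon$. $\square$

*Upper bound in Theorem 2.* Fix $\lambda=\lambda_0\ge20$ with $1/(2\lambda_0^2)<c_2$. Define

$$
W(d)=\begin{cases}\exp\{g(\ln^2d)\},&0<d<e^{-\lambda_0^2},\\ \exp\{\ln^2d/(2\lambda_0^2)\},&d\ge e^{-\lambda_0^2}.\end{cases}
$$

This function is integrable on $(0,1)$. Since $J(\max(r,1))\le r/2$,

$$e^\Gamma\le e^{\lambda_0^2/2}\prod_{i\ge2}W(d_i/\zeta).$$

Let $X$ denote one observation. Suppose that a scale function $\zeta(x)$ satisfies

$$
\sup_x\mathrm E\left[W\left(\frac{X-x}{\zeta(x)}\right);X>x\right]\le C. \tag{4.4}
$$

Take $\zeta=\zeta(x_1)$. Summing over the choice of the smallest observation gives $\mathrm Ee^\Gamma\le ne^{\lambda_0^2/2}C^{n-1}$. Lemmas 1 and 2 and Markov's inequality then yield

$$
\Pr\{\text{(2.2) holds}\}\le\big(C\sqrt{j/n}\big)^n\qquad(n>4\lambda_0^2). \tag{4.5}
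$$

Under (3.1), condition (4.4) holds with $\zeta(x)=1+|x|$. To see this, put $d=(X-x)/\zeta(x)$.

- For $0<d\le1/2$ we have $\zeta(x)\le2(1+|X|)$. The density of $d$ is then at most $2(1+|X|)f(X)\le C$.
- For $d>1/2$ we have $d\le1+|X|$. Hence $W(d)\le C\exp\{\ln^2(1+|X|)/(2\lambda_0^2)\}$, which has finite mean.

The same argument applies to $-X$.

For $1\le\Lambda\le\sqrt n$, take $j=\lceil n/\Lambda^2\rceil$. If there is no PRM with $|\lambda|\le\Lambda$, Theorem 1 shows that the data or their reflection satisfy (2.2). Hence $q_n(\Lambda)\le(C/\Lambda)^n$. Larger $\Lambda$ are covered by monotonicity. $\square$

*Upper bound in Theorem 3, 1).* There is nothing to prove when $\rho\ge1/4$. Otherwise we apply Theorem 1 with $j=1$, both to the data and to their reflection.

For the reflected population $-e^{\lambda Z}$, take $\lambda_0=20$ and $\zeta(x)=|x|$. Then $d<1$, and the density of $d$ on $(0,1/2]$ is at most $2/(\sqrt{2\pi}\lambda)\le1$. So (4.4) holds uniformly in $\lambda$, and this case contributes at most $(C/\sqrt n)^n$. By Lemma 1, that is at most $e^{-nI(\rho)}$ when $\lambda$ is large.

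For the data themselves, take $\zeta=1$ and use the population value of $\lambda$ in $\Gamma$. For given $K$, there are $n\binom{n-1}{K-1}$ ways to choose the smallest observation $x$ and the $K-1$ observations within $e^{-\lambda^2}$ of it. The joint density of $x$ and the gaps is $f_\lambda(x)\prod f_\lambda(x+d_i)$.

The mode of $f_\lambda$ is $e^{-\lambda^2}$. Hence $f_\lambda(x+d_i)\le f_\lambda(d_i)$ for each of the other $n-K$ observations. By Hölder's inequality, the integral over $x$ of the remaining $K$ factors is at most

$$
\int f_\lambda^K=(2\pi\lambda^2)^{-(K-1)/2}K^{-1/2}e^{\lambda^2(K-1)^2/(2K)}\le e^{\lambda^2(K-1)^2/(2K)} .
$$

Each of the $K-1$ small gaps contributes

$$
\int_{\lambda^2}^\infty e^{g(T^2)-T}dT=e^{-\lambda^2/2}\beta,\qquad \beta=2(1+\lambda)e^{-\lambda/4}.
$$

The exponentials in $\lambda^2$ cancel against the last term of $\Gamma$, because

$$\frac{(K-1)^2}{2K}+\frac12\left(1-\frac1K\right)=\frac{K-1}2 .$$

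Under the density $\prod f_\lambda(d_i)$, the variable $Q/\lambda^2$ is chi-squared with $n-K\le n-1$ degrees of freedom. So the other gaps contribute at most

$$
\mathrm Ee^{nJ(\max(\chi^2_{n-1}/n,1))}\le1+\frac{\int_n^\infty (n/e)^{n/2}z^{-3/2}dz}{\int_0^\infty z^{(n-3)/2}e^{-z/2}dz}\le C\sqrt n,
$$

by Stirling's formula. Summing over $K$ gives

$$\mathrm Ee^\Gamma\le Cn^{3/2}(1+\beta)^{n-1}=e^{o(n)}.$$

Lemma 2 and Markov's inequality now give $p_n(\lambda)\le e^{-nI(\rho)+o(n)}$. $\square$

### 4.2 Lower Bounds

We construct samples that satisfy (2.3). Each consists of a tight cluster at the minimum, a main body with inflated logarithmic variance, and one isolated large observation. The main body is handled by Cramér's change of measure (see Dembo and Zeitouni, 1998).

**Lemma 3.** *For each $0<\varepsilon<1$ there are constants $\lambda_1$ and $C_\varepsilon$ with the following property. Let $n,\lambda\ge\lambda_1$ and $\rho=\lambda^2/n$. Let $v$ minimize (3.2), put $K=K(v)$, and let $1\le j\le\max(1,K-1)$. Then there is a set $E\subset(0,e^{C_\varepsilon\lambda}]^n$ on which (2.3) holds and such that, under $f_\lambda$,*

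$$
n^{-1}\ln\Pr(E)\ge-I(\rho)-C\varepsilon+\max\left(0,\tfrac12\ln j-1\right).
$$

*Proof.* All limits are taken as $\min(n,\lambda)\to\infty$ with $\varepsilon$ fixed. Put

$$r'=(1+\varepsilon)v/\rho\in[1,2r_0],\qquad \omega=\lambda\sqrt{r'},\qquad N=n-K-1 .$$

Since $K-1<n/(4\lambda^2)$, we have $N/n\to1$. Also

$$
b_K^2\le nv\le(1-\varepsilon/2)\omega^2. \tag{4.6}
$$

*The main body.* Choose $B$ so that $\Pr(|Z|\le B)\ge e^{-\varepsilon}$ and so that the law $\nu$ of $Z$ given $|Z|\le B$ has variance greater than $1-\varepsilon/4$.

For $z_1,\dots,z_N\in[-B,B]$, delete the $k$ smallest values. Let $\Sigma_k$ be $1/n$ times the sum of squared deviations of the remaining values from their mean. This quantity is nonincreasing in $k$. By the Glivenko–Cantelli theorem, there are $\theta\in(0,1/2)$ and $\theta'>0$, depending only on $\varepsilon$, such that

$$
\sum z_i^2\le N,\qquad\Big|\sum z_i\Big|\le\varepsilon n/8,\qquad\Sigma_{\lceil\theta n\rceil}\ge1-\varepsilon/4,\qquad\Sigma_{k_0}\ge\theta' \tag{4.7}
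$$

with $\nu^N$-probability tending to one.

We require $N$ specified observations to be of the form $e^{\omega z_i}$, with $|z_i|\le B$ and (4.7). Under $f_\lambda$, the $z_i$ are normal with variance $1/r'$. On the required set, the ratio of their joint density to the standard normal one is

$$(r')^{N/2}e^{-(r'-1)\sum z_i^2/2}\ge e^{-NJ(r')}.$$

So the requirement has probability at least $\exp[-n\{J(v/\rho)+C\varepsilon\}]$.

*The largest observation.* We require its logarithm to lie in $[(B+1)\omega,(B+2)\omega]$. The probability of this is bounded below by a positive constant depending only on $\varepsilon$.

*The cluster.* If $K=1$, we require the logarithm of the last observation $x$ to lie in $[-(B+2)\omega,-(B+1)\omega]$. This too has probability bounded below.

If $K\ge2$, put

$$s=\lambda^2(1-1/K),\qquad T_k^*=nt_k(v)+3(n/k)^{3/4}.$$

We require one observation $x$ to satisfy $\ln x\in[-s,-s+1]$. For each $1\le k<K$, we require one further observation $X$ to satisfy $X>x$ and

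$$
-\ln(X-x)\in[T^*_{\max(k,j)},\,T^*_{\max(k,j)}+1]. \tag{4.8}
$$

By Lemma 1, $T_k^*\ge\lambda^2\ge s$. Hence these observations lie in $[e^{-s},e^{-s+2}]$, where

$$f_\lambda\ge c\lambda^{-1}e^{s-s^2/(2\lambda^2)}.$$

The logarithm of the probability of the cluster is therefore at least

$$
(K-1)s-\frac{Ks^2}{2\lambda^2}-\sum_{k<K}T^*_{\max(k,j)}-CK\ln\lambda .
$$

Here $K\ln\lambda=o(n)$ and $\sum_{k<K}(n/k)^{3/4}=o(n)$. For $j=1$ the expression equals

$$
\frac{\lambda^2(K-1)^2}{2K}-n\sum_kt_k-o(n)=-n\{I(\rho)-J(v/\rho)\}-o(n),
$$

because $H_\rho(t_k)=t_k-\rho/2$ for all $k<K$. For $j>1$ it is larger by

$$
\sum_{k<j}(T_k^*-T_j^*)\ge n\sum_{k<j}(t_k-t_j)\ge n\max\left(0,\tfrac12\ln j-1\right).
$$

Multiplying the probabilities of the three parts gives the stated bound.

*Verification of (2.3).* For large $\lambda$, the cluster lies below half of every other observation. Thus $x=x_1$ and $d_{n-1}\le d_n/2$. The logarithmic gaps of the main body differ from the $\omega z_i$ by at most $\ln2$, so

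$$S_k\ge\omega\sqrt{\Sigma_k}-1 .$$

For $\theta n<k\le k_0$, we have $b_k\le\theta^{-1/2}$ and $S_k\ge\omega\sqrt{\theta'}-1$. For $K\le k\le\theta n$, we have $b_k\le\omega\sqrt{1-\varepsilon/2}$ by (4.6), and $S_k\ge\omega\sqrt{1-\varepsilon/4}-1$. Since $\omega\to\infty$, the inequality $S_k\ge b_k+8$ holds in both ranges.

It remains to treat $j\le k<K$. The intervals in (4.8) are ordered, so $T_l^*\le-\eta_{l+1}\le T_l^*+1$ for $j\le l<K$. Using $t_l\le1/(2l)$ and (4.7), we obtain

$$
\Big|\sum_{i>k}\eta_i\Big|\le\frac{\varepsilon n\omega}8+(B+2)\omega+\frac n2\ln\frac nk+Cn .
$$

As $n/k>4\lambda^2\to\infty$, this gives $|m_k|\le\varepsilon\omega/4+\ln(n/k)$, and hence

$$m_k^2\le\varepsilon\omega^2/8+b_k .$$

The cluster contributes to $n^{-1}\sum_{i>k}\eta_i^2$ at least

$$
n\sum_{l=k}^{K-1}t_l^2+9\sqrt n\sum_{l=k}^{K-1}l^{-3/2}\ge b_k^2-nv+36(b_k-b_K).
$$

The main body contributes at least $(\omega\sqrt{1-\varepsilon/4}-1)^2$. By (4.6), we conclude that

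$$
S_k^2\ge\frac1n\sum_{i>k}\eta_i^2-m_k^2\ge b_k^2+35b_k+\frac{\varepsilon\omega^2}8-C\omega\ge(b_k+8)^2 .\qquad\square
$$

*Lower bound in Theorem 3, 1).* Take $j=1$ in Lemma 3 and apply Theorem 1, 2). Then let $\varepsilon\to0$. $\square$

*Lower bound in Theorem 2.* Fix $\varepsilon=1/2$ and $\lambda=\lambda_1$ in Lemma 3. For large $n$, Lemma 1 gives $K-1\ge cn$. Choose

$$
j=\begin{cases}\min\{\lfloor n/(4\Lambda^2)\rfloor,\,K-1\},&\Lambda\le\sqrt n/2,\\ 1,&\Lambda>\sqrt n/2.\end{cases}
$$

By Theorem 1, no sample in $E$ has a PRM with $|\lambda|\le\Lambda$. By Lemmas 1 and 3,

$$\Pr(E)\ge\big(c\sqrt{j/n}\big)^n\ge\{c/\min(\Lambda,\sqrt n)\}^n,$$

with a smaller $c$ in the last expression.

The density $f_{\lambda_1}$ is bounded, so the Lebesgue measure of $E$ has a lower bound of the same form. Moreover, $E\subset(0,C]^n$. Map $(0,C]$ affinely into the interval in (3.1), and apply this map to each coordinate. The image of $E$ then has probability at least $\{c/\min(\Lambda,\sqrt n)\}^n$ under $f$. $\square$

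*Proof of Theorem 3, 3).* For $|\lambda|$ greater than a sufficiently large constant $\lambda_2$, the assertion follows from statements 1) and 2).

Let $0<\lambda\le\lambda_2$. At $x=(e^{\lambda z}-1)/\lambda$, the density of $(e^{\lambda Z}-1)/\lambda$ equals $(2\pi)^{-1/2}e^{-z^2/2-\lambda z}$. We have $\ln(1+|x|)\le(1+\lambda_2)|z|$, and $0\le z\le1$ when $0\le x\le1$. So (3.1) holds with constants depending only on $\lambda_2$, and Theorem 2 applies. Negative $\lambda$ follow by reflection. $\square$

## 5 DISCUSSION

By Theorem 1, 3), the range $[-6,6]$ used by Komori and Hirose (2004) contains every PRM when $n\le36$. This includes all the sample sizes in their Monte Carlo study. Theorem 2 shows that no fixed range can play this role for large $n$, even if every $\lambda$ in it is inspected with exact arithmetic. It does not say that the search often finds nothing. It says that, under (3.1), a search that finds nothing has almost always stopped too early. A range of $\pm\sqrt n$ removes the defect, and a range of smaller order does not.

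The terms of (3.2) describe the construction in Section 4.2. The first is the cost of inflating the logarithmic variance. The other two are the cost of placing $K$ observations close together. Inflating the variance alone would give the rate $J(1/(4\rho))$, but this is not always the cheapest way to lose the PRM. At $\rho=0.09$ it gives about $0.378$, while $\Psi(0.09,1/8)\approx0.361$ uses a pair of nearly equal observations. As $\rho\to0$, formula (3.4) shows that the minimizing cluster size is asymptotic to $1/\{(4+2\sqrt3)\rho\}$.

Some tail condition is needed in Theorem 2. Let $n\ge200$, and suppose that $n-1$ observations lie in $[0,1]$ while one exceeds $e^{2n}$. Then $S_k^2\ge(2n-1)^2/(2n)$ for $k\le n-2$, so (2.3) holds with $j=1$. For a Cauchy population this event has probability at least $e^{-Cn}$. The non-existence probability is then far larger than $n^{-n/2}e^{O(n)}$.

Our constants are not sharp enough to replace simulation at small sample sizes. Nor have we determined whether $\sqrt n\,p_n(\lambda)^{1/n}$ converges for fixed $\lambda$. Theorem 3 shows that its lower and upper limits in $n$ are both $(\kappa+o(1))|\lambda|$ as $|\lambda|\to\infty$.

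## 6 SUMMARY

We have given a necessary condition and a closely matching sufficient condition for the absence of a PRM, in terms of the variances of the logarithmic gaps. For populations satisfying (3.1), they show that a PRM is absent with probability $n^{-n/2}e^{O(n)}$. They also show that a search must cover shapes of order $\sqrt n$ before a negative result is reliable. For lognormal populations, the non-existence probability has been determined up to a factor $e^{O(n)}$ uniformly in $\lambda$, and up to a factor $e^{o(n)}$ when $|\lambda|\to\infty$.

## APPENDIX

The following inequalities are classical; see Marshall, Olkin and Arnold (2011). We include their short proofs.

Let $u_i\ge0$, not all zero. Let $\psi$ be convex, with $\psi(0)=0$ and $\psi(u)>0$ for $u>0$. Then

$$
\frac{\langle u\psi(u)\rangle}{\langle\psi(u)\rangle}\ge\frac{\langle u^2\rangle}{\langle u\rangle},\qquad
\frac{\langle\psi(u)^2\rangle}{\langle\psi(u)\rangle^2}\ge\frac{\langle u^2\rangle}{\langle u\rangle^2}. \tag{A.1}
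$$

The first inequality is Chebyshev's inequality, with weights $u_i$, for the nondecreasing functions $u$ and $\psi(u)/u$. The second follows from the first and $\langle u\psi\rangle^2\le\langle u^2\rangle\langle\psi^2\rangle$.

Next, let $g$ be concave, nondecreasing and differentiable on $[0,\infty)$, with $g(0)=0$. Let $(A_k)$ and $(B_k)$ be nonnegative sequences with finitely many nonzero terms, and let $(A_k)$ be nonincreasing. The Tomić–Weyl inequality states that

$$
\sum_{l\ge k}A_l\ge\sum_{l\ge k}B_l\ \text{ for all }k\quad\Longrightarrow\quad\sum_kg(A_k)\ge\sum_kg(B_k). \tag{A.2}
$$

To prove it, put $h_0=0$ and $h_k=g'(A_k)$ for $k\ge1$. This sequence is nondecreasing. Concavity and summation by parts give

$$
\sum_k\{g(B_k)-g(A_k)\}\le\sum_kh_k(B_k-A_k)=\sum_k(h_k-h_{k-1})\sum_{l\ge k}(B_l-A_l)\le0 .
$$
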